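# The sharp detection threshold for weighted bipartite networks with infinite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge weights in bipartite networks are often heavy-tailed. Qing and Wang introduced the Bipartite Distribution-Free model, in which only the expected adjacency matrix has blocks, but their guarantees need finite variances and bounded deviations. Here we assume only a $p$-th moment, $1<p\le2$, and let every edge have its own unknown law. Let $S$ be the matrix of $p$-th central moments. For any fixed number of clusters, we show that every singular direction of the expected adjacency matrix above $\|S\|^{1/p}$ can be recovered better than chance in polynomial time, even if the other side of the network is much larger. This level cannot be lowered. For two symmetric clusters with means $\pm\rho$ and $p$-th central moments at most $\nu^p$, the minimax threshold is exactly $n_rn_c(\rho/\nu)^{2p/(p-1)}=1$, and the obstruction is percolation. We also find the exact thresholds under power-law tail bounds and under degree correction.

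**Keywords:** Community detection, weighted bipartite network, distribution-free model, infinite variance, sharp threshold.

## 1. Introduction

A bipartite network records interactions between $n_r$ row nodes and $n_c$ column nodes. The interactions usually carry weights, such as traffic or message counts, and these weights often have heavy tails [4]. It is therefore natural to ask how much must be assumed about the weights before communities can be found.

Unweighted networks are well studied. The two-community stochastic block model has a sharp detection threshold [15, 16, 17], and so does its unbalanced bipartite version [11]. For the Stochastic co-Blockmodel [21], error rates and conditions for exact recovery are given in [7, 18, 19]. For weighted networks, [14, 24] treat models in which all edges of a block share one law. Qing and Wang [20] proposed the Bipartite Distribution-Free model (BiDFM) and its degree-corrected version (BiDCDFM), which impose blocks only on the expectation. They proved that spectral clustering is consistent when the variances and the largest deviation are suitably bounded.

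Sharp results for laws that vary from edge to edge rest on second moments. The closest work is by Ding, Hopkins and Steurer [10], who reach the Gaussian threshold for a symmetric rank-one matrix under independent noise of unit variance. For sparse matrices with bounded entries, [6, 22, 23] detect several singular directions above a level set by second moments and entry sizes. With only a $p$-th moment, the optimal rate for estimating a single mean is known [8, 9]. To our knowledge, no detection threshold was known in that setting. Clipping the weights does not settle the question directly, because near the threshold it creates an edge-dependent bias of the same order as the signal.

This paper makes four contributions.

(1) **Model.** We study BiDFM and BiDCDFM under a $p$-th moment bound. The laws may be asymmetric, may differ between edges, and may depend on the labels and on the network size.

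(2) **Algorithm.** We give a polynomial-time method that clips products of weights along short paths and then chains these products together.

(3) **Theoretical property.** The method gives a nearly unbiased estimate, with bounded second moment, of the projection onto all singular directions above $\|S\|^{1/p}$. This yields community detection, a test for signal, and accurate clustering when the signal is stronger.

(4) **Optimality.** For symmetric two-cluster models, we prove matching lower bounds against all estimators. This gives exact thresholds under moment bounds, power-law tail bounds and degree correction.

We use several earlier ideas. Self-avoiding walks and their evaluation by colour coding come from [3, 10, 12, 15]. Walks of different lengths are combined to filter eigenvalues in [2]. The comparison of first and $p$-th moment growth resembles the $L^p$ criterion for branching random walks [5]. Our lower bounds combine the two-point laws of [9] with information percolation [1].

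We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th singular value. We put
$$N=\sqrt{n_rn_c},\qquad [x]_L=\max(-L,\min(x,L)).$$
Limits are taken as $n_r\to\infty$, and inequalities are asserted for large $n_r$. The positive constants $c,C$ depend only on the fixed parameters $p,\delta,\mu,\varepsilon$. Throughout, $p\in(1,2]$, $\delta,\varepsilon\in(0,1]$ and $\mu\ge2$. Running time counts arithmetic operations.

## 2. Bipartite Distribution-Free model with infinite variance

### 2.1. Model

Let $Z_r\in\{0,1\}^{n_r\times K_r}$ and $Z_c\in\{0,1\}^{n_c\times K_c}$ be membership matrices. Let $n_{r,k}$ be the size of row cluster $\mathcal C_k$.

**Definition 1.** A matrix $A\in\mathbb R^{n_r\times n_c}$ follows $\mathrm{BiDFM}_p$ if its entries are independent and
$$\mathbb EA=\Omega=\rho Z_rPZ_c^\top,\qquad \mathbb E|A(i,j)-\Omega(i,j)|^p\le\nu^p .$$
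Here $\max_{k,l}|P(k,l)|=1$, and $P$ may have any rank.

A *split* is an estimator $\hat\xi\in\{\pm1\}^{n_r}$. Let $\mathrm{sep}_{kk'}$ be the absolute difference between its averages over $\mathcal C_k$ and $\mathcal C_{k'}$. In the spirit of [2], the two clusters are detected if $\mathbb E\,\mathrm{sep}_{kk'}$ stays away from zero. For a clustering, $\mathrm{err}$ is the fraction of misclustered rows under the best permutation of labels.

Our main estimate needs no block structure. For a matrix $A$ with independent entries, put $\Omega=\mathbb EA$ and $S(i,j)=\mathbb E|A(i,j)-\Omega(i,j)|^p$.

**Assumption 1.** We have $n_r\le\mu n_c$, and the level $\tau>0$ satisfies
$$\|S\|\le\tau^p,\qquad \max_{i,j}S(i,j)\le\frac{\mu\tau^p}{N},\qquad \max_{i,j}|\Omega(i,j)|\le\frac{\mu\tau}{N}.$$

Under $\mathrm{BiDFM}_p$, both conditions on $S$ hold whenever
$$\tau\ge\tau_p:=\nu\,(n_rn_c)^{1/(2p)}.$$
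The last condition says that $\tau$ is not chosen much smaller than the signal scale $\rho N$. There is no upper bound on $n_c$. When the two sides have comparable sizes, results for columns follow by transposition.

### 2.2. Algorithm

To see the idea, take $\tau=1$, and let $Y$ be the product of the weights along a path with $2\ell$ edges. Both $\mathbb EY$ and $\mathbb E|Y|^p$ factorize over the edges. The bias and the second moment of $[Y]_1$ are each at most $\mathbb E|Y|^p$. Summed over paths, these form matrices of norm at most about $\|S\|^{2\ell}\le1$. Meanwhile, a singular value $1+\delta$ grows to $(1+\delta)^{2\ell}$. The price of clipping is thus paid only once every $2\ell$ edges.

Fix an integer $\ell$ and a number $L$ with
$$(1+\delta)^{2\ell}\ge9\mu/\varepsilon,\qquad L^{p-1}\ge16\ell(3\mu)^{2\ell}.$$
A *block* is a self-avoiding path $\beta$ with $2\ell$ edges in the complete bipartite graph that starts and ends at rows. Put
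$$\Psi(\beta)=\Big[\prod_{e\in\beta}[A_e/\tau]_L\Big]_1 .$$
For a self-avoiding path $\pi$ made of $h$ consecutive blocks, let $W_\pi$ be the product of $\Psi$ over these blocks. Let $F_h(i,i')$ be the sum of $W_\pi$ over all such paths from row $i$ to row $i'$.

Let $\mathcal D_0$ and $\mathcal D_1$ be the closed complex discs with diameters $[-4,4]$ and $[6,\mu^{2\ell}+3]$. By Runge's theorem, there is a fixed real polynomial $f_0$ such that
$$f_0(0)=0,\qquad |f_0|\le0.1\ \text{on }\mathcal D_0,\qquad |1-f_0|\le0.1\ \text{on }\mathcal D_1.$$
Let $d$ be the least odd integer above $3\log n_r$, and define
$$f(z)=\sum_{j>d/2}\binom dj f_0(z)^j(1-f_0(z))^{d-j}=\sum_{h=1}^{D}a_hz^h .$$
Then $D=O(\log n_r)$. Since $2^d(0.11)^{d/2}\le1/n_r$,
$$|f|\le1/n_r\ \text{on }\mathcal D_0,\qquad |1-f|\le1/n_r\ \text{on }\mathcal D_1.\tag{1}$$

Our statistic is $X=\sum_ha_hF_h$. We denote by $\hat X$ its colour-coding approximation, which is described in Appendix A.3. The resulting method is called Bipartite Path Clipping (BiPC).

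**Algorithm 1 (BiPC).** *Input:* $A$, the level $\tau$, and the constants $p,\delta,\mu$.

1. Put $J=\lceil\mu^2\rceil+1$. For $a=0,\dots,J-1$, compute $\hat X_a$ at level $(1+\delta)^{a/J}\tau$. Use $\varepsilon=1/(3\mu)$, and use $(1+\delta)^{1/J}-1$ in place of $\delta$.
2. Draw an index $a$ and a row $I$ uniformly at random.
3. Draw independent signs $\hat\xi_i$ with means $[n_r\hat X_a(i,I)/R]_1$, where $R$ is a large constant.
4. Output $\hat\xi$. Declare that a signal is present if $\max_a\|\hat X_a\|_F>1/2$.

### 2.3. The guarantee for BiPC

Our main result is the following.

**Theorem 1.** Suppose Assumption 1 holds and $\Omega$ has no singular value in $(\tau,(1+\delta)\tau)$. Let $\Pi$ be the projection onto the left singular vectors of $\Omega$ with singular values above $\tau$. Then $\hat X$ can be computed in time $(n_r+n_c)^C$, and
$$\|\mathbb E\hat X-\Pi\|_F\le\varepsilon,\qquad \mathbb E\|\hat X\|_F^2\le C.$$
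Moreover, $\mathrm{Var}(w^\top\hat Xw)\to0$ for deterministic unit vectors with $\|w\|_\infty\le\mu/\sqrt{n_r}$. If $\Pi=0$, then $\mathbb E\|\hat X\|_F^2\to0$.

The grid of levels in BiPC removes the gap condition.

**Lemma 1.** Suppose Assumption 1 holds.

(a) Let $w$ be a deterministic unit vector with $\|w\|_\infty\le\mu/\sqrt{n_r}$. Suppose its projection onto the left singular vectors with singular values at least $(1+\delta)\tau$ has squared norm at least $1/\mu$. Then $\mathbb E|w^\top\hat\xi|\ge c\sqrt{n_r}$.

(b) The probability that BiPC declares a signal tends to $0$ if $\|\Omega\|\le\tau$, and to $1$ if $\|\Omega\|\ge(1+\delta)\tau$.

For $i\in\mathcal C_k$ and $i'\in\mathcal C_{k'}$, define
$$\Delta_{kk'}=\frac{\|\Omega(i,:)-\Omega(i',:)\|}{(n_{r,k}^{-1}+n_{r,k'}^{-1})^{1/2}}\ \ge\ \sigma_{K_r}(\Omega).$$

**Theorem 2.** Under $\mathrm{BiDFM}_p$, suppose that every cluster contains at least a fraction $1/\mu$ of its side, that $n_r\le\mu n_c$, and that $\tau\ge\max(\tau_p,\rho N/\mu)$.

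(a) BiPC, run with suitable constants, has $\mathbb E\,\mathrm{sep}_{kk'}\ge c$ for every pair with $\Delta_{kk'}\ge(1+\delta)\tau$. In particular, this holds for all pairs if $\sigma_{K_r}(\Omega)\ge(1+\delta)\tau$.

(b) For every $\eta>0$, there are a constant $C_\eta$ and a polynomial-time algorithm with $\mathbb E\,\mathrm{err}\le\eta$ whenever $\sigma_{K_r}(\Omega)\ge\tau\ge C_\eta\tau_p$.

**Example 1.** For Bernoulli, Normal or signed weights, take $p=2$. The required signal is of order $\nu(n_rn_c)^{1/4}$. In comparison, Theorem 1 of [20] needs a signal of order $\nu\sqrt{\max(n_r,n_c)\log(n_r+n_c)}$, together with a bound on the largest deviation.

**Example 2.** Let the noise equal $\pm T$ with total probability $(\nu/T)^p$ and zero otherwise, where $T=\nu(N^2/\log n_r)^{1/p}$. About $\log n_r$ entries have size $T$. They determine the leading singular vectors of $A$ whenever $\|\Omega\|=o(T)$. So spectral clustering on $A$ needs $\|\Omega\|/\nu$ of order nearly $N^{2/p}$, while BiPC needs order $N^{1/p}$.

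**Example 3.** Suppose each edge is present with probability $d_0/N$ and then has weight $x_iy_jV_{ij}$, where $x_i,y_j$ are signs and the $V_{ij}$ are independent copies of $V$. Our condition becomes $d_0^{\,p-1}|\mathbb EV|^p>\mathbb E|V|^p$. For lognormal $V$ with log-variance $v$, this reads $d_0>e^{pv/2}$. Taking $p<2$ can therefore improve the second-moment condition even when all moments exist.

### 2.4. The sharp threshold

The next lemma shows that the level $\|S\|^{1/p}$ cannot be lowered, whatever the profile of moments.

**Lemma 2.** Let $\bar S$ be a nonzero nonnegative matrix, put $\tau=\|\bar S\|^{1/p}$, and suppose $\max_{i,j}\bar S(i,j)\le\mu\tau^p/N$. Let $0<\lambda\le1-\delta$. Draw sign vectors $x,y$ uniformly. Independently for each pair, set
$$A(i,j)=\begin{cases}\tau x_iy_j&\text{with probability }\lambda\bar S(i,j)/\tau^p,\\0&\text{otherwise.}\end{cases}$$
Given the labels, $S\le\bar S$ entrywise and $\|\Omega\|=\lambda\tau$. Yet every split satisfies $\mathbb E|x^\top\hat\xi|\le n_r(\delta n_r)^{-1/4}$.

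Now consider the symmetric model $\Omega=\rho xy^\top$ with sign vectors $x,y$. Any matrix $P=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ reduces to this form after subtracting a known constant. Let $\mathcal R$ be the minimax value of $\mathbb E\,\mathrm{err}$. The supremum runs over all $x,y$ and all independent entries with these means whose laws lie in the stated class. Random guessing has asymptotic risk $1/2$.

**Theorem 3.** Let $n_r\le n_c$, and consider either of the following classes.

(a) *Bounded moments:* $\mathbb E|A(i,j)-\Omega(i,j)|^p\le\nu^p$. Put
$$\rho_*=\nu N^{1/p-1}.$$

(b) *Power-law tails:* $\mathbb P(|A(i,j)|>t)\le(\nu/t)^\alpha$ for all $t>0$, with $\alpha\in(1,2)$ fixed. Put
$$\rho_*=\frac{\alpha}{2(\alpha-1)}\Big(\frac2{2-\alpha}\Big)^{1/\alpha}\nu N^{1/\alpha-1}.$$

If $\limsup\rho/\rho_*<1$, then $\mathcal R\to1/2$. If $\liminf\rho/\rho_*>1$, then a polynomial-time estimator has worst-case risk bounded away from $1/2$.

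In case (a), $\rho_*$ is also the threshold for testing against $\Omega=0$ with vanishing error probabilities.

For balanced labels, $\Delta_{12}=\rho N$, and in case (a) we have $\rho_*N=\tau_p$. So Theorem 2(a) has the best possible constant.

## 3. Bipartite Degree-Corrected Distribution-Free model with infinite variance

### 3.1. Model and algorithm

Let $\theta_r,\theta_c$ be positive vectors, and let $\Theta_r,\Theta_c$ be the corresponding diagonal matrices.

**Definition 2.** A matrix $A$ follows $\mathrm{BiDCDFM}_p$ if its entries are independent and
$$\mathbb EA=\Omega=\Theta_rZ_rPZ_c^\top\Theta_c,\qquad \mathbb E|A(i,j)-\Omega(i,j)|^p\le\gamma_*\theta_r(i)\theta_c(j).$$

For $p=2$, $\gamma_*$ is the noise parameter of [20]. BiPC needs no change and does not use the individual degree parameters. The critical level is now
$$\tau_{p,*}=(\gamma_*\|\theta_r\|\,\|\theta_c\|)^{1/p}.$$

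### 3.2. The threshold under BiDCDFM

**Assumption 2.** We have $n_r\le\mu n_c$. On each side, the ratio of the largest to the smallest degree parameter is at most $\mu$.

**Theorem 4.** Under $\mathrm{BiDCDFM}_p$, suppose Assumption 2 holds.

(a) Suppose every row cluster has at least $n_r/\mu$ nodes, $\tau\ge\tau_{p,*}$, and $\max_{i,j}|\Omega(i,j)|\le\mu\tau/N$. If $\sigma_{K_r}(\Omega)\ge(1+\delta)\tau$, then BiPC with suitable constants has $\mathbb E\,\mathrm{sep}_{kk'}\ge c$ for all $k\ne k'$.

(b) For $\Omega(i,j)=\theta_r(i)\theta_c(j)x_iy_j$, both conclusions of Theorem 3 about the risk hold with $\rho/\rho_*$ replaced by $\|\theta_r\|\|\theta_c\|/\tau_{p,*}$. The threshold is therefore
$$(\|\theta_r\|\,\|\theta_c\|)^{p-1}=\gamma_*.$$

## 4. Discussion

Block structure in the expectation suffices for community detection as soon as some moment of order $p>1$ is bounded, and the worst-case price is exactly $\|S\|^{1/p}$. The restriction $p>1$ is needed. For $p=1$ and $\rho\le\nu/2$, the whole mean can sit on an atom so rare that it is never observed.

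Our thresholds are exact for symmetric two-cluster models, and hence as a worst case over $P$. For a particular asymmetric $P$, detection may be possible earlier. The level $\tau$ is an input, and we have not determined the best accuracy above the threshold. The exponent in the running time grows as $\delta\to0$, so BiPC is a theoretical procedure. Finding a fast method with the same guarantee remains open.

## Appendix A. Proof of theoretical results for BiPC

In A.1–A.3 we divide $A$ by $\tau$, so that $\tau=1$. Throughout the appendices, $n=n_r$ and $q=1/N$.

### A.1. One block

Put $s_e=\mathbb E|A_e|^p$. Minkowski's inequality gives
$$s_e\le(S_e^{1/p}+\mu q)^p\le S_e+o(q).$$
The matrix with all entries $q$ has norm one. Hence $s_e\le2\mu q$ and $\|s\|\le1+o(1)$. In particular, $\|s\|^{2\ell}\le2$.

Put $\kappa(\beta)=\mathbb E\Psi(\beta)$, and set $\kappa=0$ on walks that are not self-avoiding. Let $G(u,v)$ be the sum of $\kappa(\beta)$ over blocks from $u$ to $v$. Reversing blocks shows that $G$ is symmetric.

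**Lemma 3.** For every block $\beta$ and every subset $E$ of its edges,
$$\mathbb E\Psi(\beta)^2\le\prod_{e\in\beta}s_e,\qquad \mathbb E\big[\mathbb E[\Psi(\beta)\mid A_E]^2\big]\le Cq^{2(2\ell-|E|)}\prod_{e\in E}s_e.\tag{2}$$
Moreover, $|\kappa|\le Cq^{2\ell}$, $|G(u,v)|\le C/n$ and $\|G-(\Omega\Omega^\top)^\ell\|\le2$.

*Proof.* Let $M_e=\mathbb E[A_e]_L$. Then $|M_e-\Omega_e|\le L^{1-p}s_e$, so $|M_e|\le3\mu q$. We use the inequalities
$$[x]_1^2\le|x|^p,\qquad |[x]_1-x|\le|x|^p.$$
The first gives the first bound in (2).

Let $Y=\prod_{e\in E}[A_e]_L$, so that $|Y|\le L^{2\ell}$. The second inequality gives
$$|\mathbb E[\Psi\mid A_E]|\le|Y|\prod_{e\in\beta\setminus E}|M_e|+|Y|^p\prod_{e\in\beta\setminus E}s_e\le C|Y|q^{2\ell-|E|}.$$
Also $\mathbb EY^2\le C\,\mathbb E|Y|^p\le C\prod_{e\in E}s_e$. This proves (2). Taking $E=\emptyset$ bounds $\kappa$. There are $q^{-2\ell}/n$ walks of length $2\ell$ between two given rows, which bounds $G(u,v)$.

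Next, every block satisfies $|\kappa(\beta)-\prod_{e\in\beta}M_e|\le\prod_{e\in\beta}s_e$. Walks that are not self-avoiding contribute $O(n^{-2})$ to each off-diagonal entry of $(MM^\top)^\ell$, and $O(n^{-1})$ to each diagonal entry. Therefore
$$\|G-(MM^\top)^\ell\|\le\|s\|^{2\ell}+O(1/n)\le1+o(1).$$
Finally, by the choice of $L$,
$$\|(MM^\top)^\ell-(\Omega\Omega^\top)^\ell\|\le2\ell(3\mu)^{2\ell-1}L^{1-p}\|s\|\le1/4.\qquad\square$$

We have $\|\Omega\|\le\|\Omega\|_F\le\mu$, so $\Pi$ has rank at most $\mu^2$. By Lemma 3 and the gap assumption, the spectrum of $G$ lies in $[-3,3]\cup[7,\mu^{2\ell}+2]$. Let $\Pi_G$ be the spectral projection for the second interval. It has the same rank as $\Pi$. The Davis–Kahan theorem and (1) give
$$\|\Pi_G-\Pi\|_F\le\frac{2\sqrt2\,\mu}{(1+\delta)^{2\ell}-3}\le\frac\varepsilon2,\qquad \|f(G)-\Pi_G\|_F\le n^{-1/2}.\tag{3}$$

Let $\Gamma=\partial\mathcal D_0\cup\partial\mathcal D_1$ if $\Pi\neq0$, and let $\Gamma=\partial\mathcal D_0$ otherwise. On $\Gamma$ we have $|z|\ge4$, and the distance to the spectrum of $G$ is at least one. Put
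$$G_z=G(z-G)^{-1}=z^{-1}G+z^{-1}G(z-G)^{-1}G.$$
The rows of $G$ have norm at most $C/\sqrt n$, so $|G_z(u,v)|\le C/n$ on $\Gamma$.

Let $\varphi(z)=\sum_{h=1}^Db_hz^h$ be any real polynomial, with $b_h=0$ for all other $h$. Write $\|\varphi\|_\Gamma=\max_\Gamma|\varphi|$. For integers $m,g\ge0$,
$$\sum_{t_1,\dots,t_g\ge1}b_{m+t_1+\dots+t_g}\prod_{a=1}^gG^{t_a}(u_a,v_a)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\varphi(z)}{z^{m+1}}\prod_{a=1}^gG_z(u_a,v_a)\,dz.$$
To see this, expand $G_z=\sum_{t\ge1}z^{-t}G^t$ on a large circle and then deform the contour. The left side is therefore bounded in absolute value by
$$C\|\varphi\|_\Gamma\,4^{-m}(C/n)^g.\tag{4}$$
This bound preserves the cancellation between paths of different lengths.

### A.2. Sums over self-avoiding paths

A *stretch* is a single row or a self-avoiding path made of whole blocks. A *frame* is a sequence of vertex-disjoint stretches. The spaces between consecutive stretches are its *gaps*.

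Consider one frame, or two frames that may intersect. A *filling* closes each gap with a walk whose length is a positive multiple of $2\ell$. We call its pieces of length $2\ell$ the *new blocks*. A filling is *proper* if all new vertices are distinct from one another and from the vertices of the frames. Its *weight* is the product of $\kappa$ over the new blocks, multiplied by $b_h$ for each completed path, where $h$ is the number of blocks in that path.

**Lemma 4.** Suppose frame $i$ has $m_i$ blocks and $g_i$ gaps. For a suitable $C$, put
$$B=\prod_iC\|\varphi\|_\Gamma4^{-m_i}(C/n)^{g_i}.$$
The total weight of all fillings is at most $B$ in absolute value. The total weight of proper fillings differs from it by at most $CBD^6/n$.

*Proof.* The first claim is (4).

For the second, order the new positions along the paths, and let $z_1,z_2,\dots$ be their vertices. Let $V$ be the vertex set of the frames. Then
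$$\mathbf 1\{\text{proper}\}=\prod_a\Big(1-\sum_{b<a}\mathbf 1\{z_a=z_b\}-\sum_{v\in V}\mathbf 1\{z_a=v\}\Big).$$
Indeed, at the first violation exactly one indicator equals one.

Expand the product. A term of order $j$ has sign $(-1)^j$. It ties each of $j$ distinct new positions to an earlier new position or to a vertex of $V$. Mark every new block containing a position that appears in a tie. At most $4j$ blocks are marked. Each gap then becomes a word whose letters are marked blocks and maximal runs of unmarked blocks. There are at most $\sum_ig_i+8j$ letters in total.

Group together the terms that differ only in the lengths of the runs. Within a group, these lengths range freely over the positive integers. A group is specified by the gaps that contain the marked blocks, by whether a run precedes or follows each marked block, and by the ties. Only paths with at most $D$ blocks have nonzero weight. So at most $(CD)^{6j}$ groups of order $j$ contribute.

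Fix a group and the vertices of its marked blocks. The interiors of the runs are unconstrained. By (4), summing over these interiors and over the run lengths gives at most $\prod_iC\|\varphi\|_\Gamma4^{-m_i}$, times a factor $C/n$ for each run.

It remains to sum over the marked blocks, each of which has weight at most $Cq^{2\ell}$. First ignore the ties. A marked block has $q^{-2\ell}/n$ possible interiors, so it also contributes $C/n$. A gap with $u$ letters has $u-1$ junction rows, so it contributes $(C/n)^un^{u-1}=C^u/n$. Each tie determines one position, and so multiplies the number of assignments by at most $\mu/n$.

Thus a group contributes at most $B(C/n)^j$. Summing over the groups and over $j\ge1$ proves the lemma. $\square$

The intersection of two self-avoiding paths is the graph of their common vertices and common edges. Its components are paths, possibly single vertices.

**Lemma 5.** Let $|\chi(\pi,\pi')|\le1$ depend only on the four end rows and on the number of common vertices. Let
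$$T_r=\sum b_hb_{h'}\,\chi(\pi,\pi')\,\mathbb E[W_\pi W_{\pi'}],$$
where $\pi,\pi'$ have $h,h'$ blocks, and the sum runs over all $h,h'$ and all pairs whose intersection has $r$ components. For $r\ge1$,
$$|T_r|\le C^r\,r!\,n^{2-r}\|\varphi\|_\Gamma^2 .$$

*Proof.* Call a block *touched* if it contains a common vertex. The two end rows and the touched blocks of each path form a frame, whose gaps are the maximal runs of untouched blocks. The pairs of paths with given frames are exactly the proper fillings of those frames. The value of $\chi$ depends only on the frames.

Let the components have $t_1,\dots,t_r$ edges, and put $t=\sum_at_a$. The two frames have $g,g'\le r+1$ gaps and $m,m'\ge t/(2\ell)$ blocks.

*Step 1: the touched blocks.* An untouched block is independent of all other blocks and contributes its mean $\kappa$. Let $U,U'$ be the products of $\Psi$ over the touched blocks of the two paths, and let $E$ be the set of common edges. Given $A_E$, the variables $U$ and $U'$ are independent.

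A touched block that is not entirely common contains a non-common edge adjacent to a component. So each path has at most $2r$ such blocks. Apply Cauchy–Schwarz to $\mathbb E[U\mid A_E]$ and $\mathbb E[U'\mid A_E]$. Use the first bound in (2) for entirely common blocks and the second for the others. This gives
$$|\mathbb E[UU']|\le C^rq^{e_0}\prod_{e\in E}s_e,\tag{5}$$
where $e_0$ counts the non-common edges in the two frames.

*Step 2: summing over vertices.* The *shape* of a pair of frames is what remains when vertex names are forgotten but coincidences are kept. Fix a shape. For a position $v$, let $n_v$ be $n_r$ or $n_c$ according to its side. When (5) is summed over vertex names, the factors are as follows:

- a component with $t_a$ edges and ends $u,v$ contributes at most $\|s\|^{t_a}(n_un_v)^{1/2}$;
- a non-common position $v$ contributes at most $n_v$;
- a non-common edge $uv$ contributes $q=(n_un_v)^{-1/2}$.

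The $g+g'+2$ stretches have two ends each, and all these ends are rows. Insert a factor $n^{-1/2}$ at each stretch end, and compensate with $n^{g+g'+2}$.

Every non-common position now carries two factors $n_v^{-1/2}$, which cancel its $n_v$. Each of the two ends of a component also carries two such factors, one from each path. This leaves $n_v^{-1/2}\le(\mu/n)^{1/2}$ at that end. Hence the sum of (5) over a shape is at most
$$C^r\|s\|^t\,n^{g+g'+2-r}.$$
Multiply by the bound of Lemma 4 for the fillings, and use $\|s\|^{2\ell}\le2$. The shape contributes at most
$$C^r\|\varphi\|_\Gamma^2\,n^{2-r}\|s\|^t4^{-t/\ell}\le C^r\|\varphi\|_\Gamma^2\,n^{2-r}\,2^{-t/\ell}.$$

*Step 3: counting shapes.* Number the components along $\pi$, and fix $t_1,\dots,t_r$. Their order and orientations along $\pi'$ can be chosen in at most $2^rr!$ ways. In each path, the components leave $r+1$ intervals. An interval has at most $2\ell$ touched edges at each end and at most one gap, so it has at most $C$ possible forms. These choices determine the shape.

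There are therefore at most $C^rr!$ shapes for given lengths. Summing $2^{-t/\ell}$ over $t_1,\dots,t_r\ge0$ gives a further factor $C^r$. $\square$

Since $r\le CD=o(n)$, the bounds in Lemma 5 decrease geometrically in $r$. Thus
$$\sum_{r\ge1}|T_r|\le Cn\|\varphi\|_\Gamma^2,\qquad \sum_{r\ge2}|T_r|\le C\|\varphi\|_\Gamma^2.\tag{6}$$

Suppose now that $\chi$ vanishes unless the two paths have the same first row and the same last row. Then $T_0=0$, and $r=1$ forces $\pi=\pi'$. By (2), paths with $h$ blocks satisfy
$$\sum_\pi\mathbb EW_\pi^2\le n\|s\|^{2\ell h}\le n2^h.$$
Cauchy's estimate gives $|b_h|\le4^{-h}\max_{\mathcal D_0}|\varphi|$. For such $\chi$, we conclude that
$$\sum_{r\ge0}|T_r|\le n\max_{\mathcal D_0}|\varphi|^2+C\|\varphi\|_\Gamma^2.\tag{7}$$

### A.3. Proof of Theorem 1

We first treat $X$, taking $\varphi=f$. By (1), $\|f\|_\Gamma\le2$. By (4), $|f(G)(i,i')|\le C/n$.

*Mean.* For $i\ne i'$, apply Lemma 4 to the frame consisting of the two rows $i,i'$. This gives
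$$\mathbb EX(i,i')=f(G)(i,i')+O(D^6/n^2).$$
The diagonal of $X$ is zero. Hence $\|\mathbb EX-f(G)\|_F\to0$, and (3) gives $\|\mathbb EX-\Pi\|_F\le\varepsilon$.

*Second moment.* By (7) and (1),
$$\mathbb E\|X\|_F^2\le1/n+C\|f\|_\Gamma^2\le C.$$
If $\Pi=0$, then $\|f\|_\Gamma\le1/n$, so the middle expression tends to zero.

*Variance.* Expand $\mathbb E(w^\top Xw)^2$. The weights of the four end rows have product at most $\mu^4/n^2$ in absolute value. By (6), intersecting pairs contribute $O(1/n)$.

For disjoint pairs with four given distinct end rows, Lemma 4 gives
$$f(G)(i,i')\,f(G)(j,j')+O(D^6/n^3).$$
Adding the quadruples with a repeated row changes the weighted sum of main terms by $O(1/n)$. Thus $\mathbb E(w^\top Xw)^2=(w^\top f(G)w)^2+o(1)$. Together with the formula for the mean, this shows that the variance tends to zero.

*Computation.* For each $h\le D$, colour the vertices independently and uniformly with $2\ell h+1$ colours. A path with $h$ blocks receives distinct colours with probability $p_h\ge e^{-2\ell h-1}$.

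The sum of $W_\pi$ over such paths is computed by dynamic programming, one block at a time. The state consists of the first row, the current row and the set of colours used. There are $n^{O(1)}$ states and at most $(n_r+n_c)^{2\ell+1}$ blocks. Dividing the result by $p_h$ gives a matrix whose conditional mean given $A$ is $F_h$.

For fixed $h$, the probability that each of two paths receives distinct colours depends only on their number of common vertices. So (7), with $\varphi=z^h$, bounds the expected squared Frobenius norm of this matrix by $n^C$.

Average over $n^{C+2}$ independent colourings to obtain $\hat F_h$, and put $\hat X=\sum_ha_h\hat F_h$. Then $\mathbb E\hat X=\mathbb EX$. Since $|a_h|\le4^{-h}$, we also have $\mathbb E\|\hat X-X\|_F^2\to0$. All the claims therefore pass from $X$ to $\hat X$. $\square$

### A.4. Proof of Lemma 1

At most $\mu^2$ singular values exceed $\tau$. So for some $a$, the interval $\big((1+\delta)^{a/J}\tau,(1+\delta)^{(a+1)/J}\tau\big)$ contains none of them. Theorem 1 applies to this $\hat X_a$. Let $C_0$ be its bound on $\mathbb E\|\hat X_a\|_F^2$.

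(a) The algorithm draws this $a$ with probability $1/J$. Condition on that event. Take $R=3\mu^3C_0$, and put $Y=[n\hat X_a/R]_1$ entrywise. Since $|[x]_1-x|\le x^2$,
$$\mathbb E\,w^\top Yw\ge\frac nR\Big(\frac1\mu-\varepsilon-\frac{\mu^2C_0}R\Big)=\frac n{3\mu R}.$$
By Jensen's inequality,
$$\mathbb E|w^\top\hat\xi|\ge\frac1n\sum_I\mathbb E|w^\top Y(:,I)|\ge\frac{\mathbb E\,w^\top Yw}{n\|w\|_\infty}\ge c\sqrt n .$$

(b) If $\|\Omega\|\le\tau$, then $\Pi=0$ at every level, so every $\|\hat X_a\|_F$ tends to zero in probability.

If $\|\Omega\|\ge(1+\delta)\tau$, let $u,v$ be leading left and right singular vectors. From $u=\Omega v/\|\Omega\|$ we get $\|u\|_\infty\le\mu/\sqrt n$. By Theorem 1,
$$\|\hat X_a\|_F\ge u^\top\hat X_au\ge1-\varepsilon-o_{\mathbb P}(1),$$
and $\varepsilon\le1/6$. $\square$

### A.5. Proof of Theorem 2

We first record an observation. Under Assumption 1, let $w$ be a unit vector with $\|\Omega^\top w\|\ge(1+\delta)\tau$. Let $\omega$ be the squared norm of its projection onto the singular vectors with singular values at least $(1+\delta/2)\tau$. Then
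$$(1+\delta)^2\le(1+\delta/2)^2+\mu^2\omega,\qquad\text{so}\qquad \omega\ge\delta/\mu^2.\tag{8}$$

(a) Let $w$ be the unit vector proportional to $\mathbf 1_{\mathcal C_k}/n_{r,k}-\mathbf 1_{\mathcal C_{k'}}/n_{r,k'}$. Then
$$\|w\|_\infty\le\sqrt{\mu/n},\qquad \|\Omega^\top w\|=\Delta_{kk'},\qquad \mathrm{sep}_{kk'}\ge|w^\top\hat\xi|/\sqrt n.$$
By (8), Lemma 1(a) applies with $(\delta/2,\mu^2/\delta)$ in place of $(\delta,\mu)$.

(b) Let $\Pi$ be the projection onto the span of the row cluster indicators. Its entry is $1/n_{r,k}$ for two rows of $\mathcal C_k$, and zero for rows in different clusters.

Assign the rows at random to $m$ groups, and do the same for the columns. With probability tending to one, every cluster is divided evenly up to a factor $1+o(1)$. Condition on such an assignment.

For row groups $a\neq b$ and a column group $j$, consider the submatrix on $(a\cup b)\times j$. Its mean has $K_r$ nonzero singular values, which equal those of $\Omega$ times $(1+o(1))\sqrt2/m$. Take $C_\eta=m$. Theorem 1 then applies to the submatrix at level $\tau/m$, with constants $0.3$ and $3\mu$ in place of $\delta$ and $\mu$. These constants do not depend on $m$.

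The target projection $\Pi^{ab}$ is the same for every $j$. Its entries are $(1+o(1))m/2$ times those of $\Pi$. Let $\bar X^{ab}$ be the average of the $m$ independent estimates. Then
$$\mathbb E\|\bar X^{ab}-\Pi^{ab}\|_F^2\le\varepsilon^2+C/m.$$
Set $\bar X(i,i')=(2/m)\bar X^{ab}(i,i')$ for $i\in a$ and $i'\in b$, and set $\bar X=0$ within groups. It follows that
$$\mathbb E\|\bar X-\Pi\|_F^2\le4(\varepsilon^2+C/m)+K_r/m+o(1).$$

By [25, Theorem 2], the $K_r$ leading eigenvectors of $\bar X$ are within Frobenius distance $2^{3/2}\|\bar X-\Pi\|_F$ of the normalized cluster indicators, up to rotation. By [13, Lemma 5.3], constant-factor approximate $K$-means on these eigenvectors has $\mathrm{err}$ at most an absolute constant times the square of this distance. Choose $\varepsilon$ small and then $m$ large. $\square$

## Appendix B. Proof of the sharp thresholds

### B.1. Proof of Lemma 2

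**Lemma 6.** Let $x,y$ be uniform sign vectors, and let $A(i,j)=x_iy_jV_{ij}$. Assume the $V_{ij}$ are independent of each other and of the labels. With $\operatorname{sign}0=0$, put
$$Q(i,j)=\mathbb E\big[\mathbb E[\operatorname{sign}V_{ij}\mid|V_{ij}|]^2\big].$$
If $\|Q\|\le1-\delta$, then every split satisfies $\mathbb E|x^\top\hat\xi|\le n(\delta n)^{-1/4}$.

*Proof.* We use [1, Theorem 3.6 and Proposition 3.2]. That result concerns uniform spins observed through independent symmetric edge channels. It bounds $\mathbb E[\mathbb E[x_ix_{i'}\mid A]^2]$ by the probability that $i$ and $i'$ are connected in a bond percolation. In this percolation, edge $(i,j)$ is open with probability $\mathbb E[\mathbb E[x_iy_j\mid A(i,j)]^2]$, which here equals $Q(i,j)$.

A union bound over paths gives
$$\sum_{i,i'}\mathbb E\big[\mathbb E[x_ix_{i'}\mid A]^2\big]\le\sum_{t\ge0}\mathbf 1^\top(QQ^\top)^t\mathbf 1\le n/\delta .$$
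By Cauchy–Schwarz,
$$\mathbb E(x^\top\hat\xi)^2=\mathbb E\sum_{i,i'}\hat\xi_i\hat\xi_{i'}\,\mathbb E[x_ix_{i'}\mid A]\le n\sqrt{n/\delta}.\qquad\square$$

In Lemma 2 we have $Q=\lambda\bar S/\tau^p$, so $\|Q\|=\lambda$. Also $\Omega(i,j)=\tau Q(i,j)x_iy_j$, so $\|\Omega\|=\lambda\tau$. Since $\max_eQ_e\to0$,
$$S_e\le\tau^p(Q_e+Q_e^p)\le(1+o(1))\lambda\bar S_e\le\bar S_e.$$
Lemma 6 completes the proof. $\square$

### B.2. Proof of Theorem 3

For a split, $\mathrm{err}=\frac12-\frac{|x^\top\hat\xi|}{2n}$.

**(a)** Suppose $\rho\ge(1+\delta)\rho_*$. Then $\tau=\rho N/(1+\delta)$ is at least $\tau_p$. Lemma 1, with $\mu=2$ and $w=x/\sqrt n$, gives both the estimator and the test.

Suppose instead that $\lambda=\rho/\rho_*\le1-\delta$. Apply Lemma 2 with all entries of $\bar S$ equal to $\nu^p$. The resulting mean is $\rho xy^\top$, so $\mathcal R\to1/2$.

For testing, compare this model with the one in which the nonzero entries have independent uniform signs. The second model has $\Omega=0$ and satisfies the moment bound. The graph of nonzero entries has the same law in both models. When that graph is a forest, the signs have the same law as well.

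The expected number of cycles is at most $\sum_{t\ge2}\lambda^{2t}\le1/\delta$. By Harris's inequality, the graph is a forest with probability at least $e^{-2/\delta}$. So the two error probabilities of any test sum to at least $e^{-2/\delta}$.

**(b)** Scale so that $\nu=1$, and let $\mathbb P(Z>t)=\min(1,t^{-\alpha})$. Choose $T$ with $\mathbb E[Z/T]_1^2=1/N$. Integrating the tail gives
$$\mathbb E[Z/T]_1^2\sim\frac{2T^{-\alpha}}{2-\alpha},\qquad b:=\mathbb E(Z-T)_+=\frac{T^{1-\alpha}}{\alpha-1}.$$
Hence $T\sim(2N/(2-\alpha))^{1/\alpha}$, and
$$\rho_0:=\mathbb E\big[Z\,[Z/T]_1\big]=\frac TN+b\sim\frac{\alpha}{2(\alpha-1)}\cdot\frac TN\sim\rho_* .$$

Below the threshold, $\rho\le(1-\delta)\rho_0$ for some $\delta>0$. Let $|V_{ij}|$ have the law of $Z$. Given $|V_{ij}|=z$, let its sign have mean $(\rho/\rho_0)[z/T]_1$. Then $\mathbb EV_{ij}=\rho$, the tail bound holds, and $\|Q\|=(\rho/\rho_0)^2\le1-\delta$. Lemma 6 gives $\mathcal R\to1/2$.

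Above the threshold, note that increasing $\nu$ only enlarges the class. So before scaling we may assume $\rho=(1+2\delta)\rho_*$ for some $\delta\in(0,1]$. Put $\tilde A=[A/T]_1$ entrywise. The tail bound gives $\mathbb E\tilde A(i,j)^2\le1/N$ and
$$\frac{1+\delta}N\le\frac{\rho-b}T\le x_iy_j\,\mathbb E\tilde A(i,j)\le\frac{\rho+b}T\le\frac\mu N,$$
where $\mu$ depends only on $\alpha$.

Thus $\tilde A$ satisfies Assumption 1 with $p=2$ and $\tau=1$. Its mean need not have blocks, but Lemma 1 does not require them. For $w=x/\sqrt n$,
$$\|(\mathbb E\tilde A)^\top w\|\ge x^\top(\mathbb E\tilde A)y/N\ge1+\delta.$$
Now (8) and Lemma 1(a) give $\mathbb E|x^\top\hat\xi|\ge cn$. $\square$

### B.3. Proof of Theorem 4

We have $S\le\gamma_*\theta_r\theta_c^\top$ entrywise, and $\theta_r(i)\theta_c(j)\le\mu^2\|\theta_r\|\|\theta_c\|/N$. So the conditions on $S$ in Assumption 1 hold for every $\tau\ge\tau_{p,*}$, with $\mu^2$ in place of $\mu$.

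(a) The singular vectors with singular values at least $(1+\delta)\tau$ span the same space as the vectors $\Theta_r\mathbf 1_{\mathcal C_k}$. The squared cosine between $\mathbf 1_{\mathcal C_k}$ and $\Theta_r\mathbf 1_{\mathcal C_k}$ is at least $\mu^{-2}$. Hence the vector $w$ of A.5(a) has a projection of squared norm at least $\mu^{-2}$ onto this space. Lemma 1(a) applies with $\mu^2$ in place of $\mu$.

(b) Put $\lambda=\|\theta_r\|\|\theta_c\|/\tau_{p,*}$. If $\lambda\ge1+\delta$, take $\tau=\|\theta_r\|\|\theta_c\|/(1+\delta)$ and $w=x/\sqrt n$. The squared cosine between $w$ and $\Theta_rx$ is at least $\mu^{-2}$. So Lemma 1(a) applies with $2\mu^2$ in place of $\mu$.

If $\lambda\le1-\delta$, apply Lemma 2 with $\bar S=\gamma_*\theta_r\theta_c^\top$. Since $\tau_{p,*}^{\,p-1}=\gamma_*\lambda$, the resulting mean is $\theta_r(i)\theta_c(j)x_iy_j$, as required. $\square$
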